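# Finitely Many Imputations Suffice: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Dick, Haider and Scheffer (2008) learn from incomplete data by optimizing a kernel predictor together with a distribution over the missing values. Their main theorem states that, for $n$ examples, some optimal distribution uses at most $n+2$ imputations. We give a short, self-contained proof from one linear dependence and the Bolzano–Weierstrass theorem. It includes the existence of an optimum and yields the bound $n+1$, which we show to be best possible.

## 1. Introduction

When a training set has missing entries, a kernel method cannot compute its kernel matrix. One remedy is to average the matrix over completions of the data, called *imputations*, and to let the learner choose the averaging distribution. Dick et al. (2008) show that this infinite-dimensional problem has a solution with at most $n+2$ imputations. Earlier arguments for results of this kind fall into three groups, according to the tool that bounds the support.

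The first group starts from an optimum and applies Carathéodory's theorem. Micchelli and Pontil (2005) obtain an optimal mixture of $n+2$ strictly positive definite kernels in this way, with no penalty on the mixing distribution. Theirs is the simplest earlier argument that we know, and the closest to ours. It needs a minimizer over a closed convex hull of kernels, the compactness of convex hulls in finite dimension, and Carathéodory's theorem. Dick et al. (2008) allow a penalty and singular kernel matrices. They assert that an optimum over all distributions exists, map it to a measure on $\mathbb R^{n+1}$, and apply an integral form of Carathéodory's theorem. They then recover optimality through the Karush–Kuhn–Tucker conditions and strong duality.

The second group works from optimality conditions. Argyriou et al. (2005) characterize optimal kernel mixtures and obtain the bound $n+1$, again with no penalty on the mixing distribution.

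The third group treats general moment and regularization problems. Richter (1957) replaces a measure by a finitely supported one with finitely many prescribed moments. Boyer et al. (2019) and Henrion et al. (2026) bound supports by studying faces and extreme points. To derive the theorem from such results, one must import their proofs and also show that an optimum exists.

We reduce the support first and optimize afterwards. Every candidate solution, optimal or not, is matched or beaten by one with at most $n+1$ imputations. Such distributions are described by finitely many bounded parameters, so the compactness that completes the reduction also supplies the optimum. No separate existence argument over all distributions is needed, and no optimality condition or theorem of convex geometry is invoked.

The individual devices are old. Freezing the coefficient vector and arguing in the primal is due to Micchelli and Pontil (2005), and Dick et al. (2008) preserve the same vector $\mathbf K\mathbf c$ as we do. Shifting weights until one vanishes is the textbook step behind Carathéodory's theorem and basic solutions of linear programs; we write it out in full. Combining it with discretization is familiar from positive quadrature (Davis, 1967). Our contribution is an arrangement in which these devices make up the entire proof.

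Sections 2 and 3 state the problem and its hypotheses. Section 4 contains the complete proof. Section 5 extends the result to further losses, Section 6 examines its limits, and Section 7 concludes.

## 2. Problem Setting

There are $n$ examples in $\mathbb R^d$ with targets $y_1,\dots,y_n$. Let $k$ be a Mercer kernel, that is, a continuous, symmetric, positive semi-definite kernel. For a loss $l$ and a vector of scores $\mathbf s\in\mathbb R^n$, write $L(\mathbf s)=\sum_i l(y_i,s_i)$. Fix $\eta>0$. Given a kernel matrix $\mathbf K$, the learner solves the following problem.

**Optimization Problem 1 (Primal).** *Minimize, over $\mathbf c\in\mathbb R^n$,*
$$R(\mathbf c,\mathbf K)=L(\mathbf K\mathbf c)+\eta\langle\mathbf c,\mathbf K\mathbf c\rangle. \tag{1}$$

Dick et al. (2008) restrict attention to losses for which this problem has a dual of the following form. The constant $a<0$, the function $R^*$ and the feasible set $C$ do not depend on $\mathbf K$.

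**Optimization Problem 2 (Dual).** *Maximize $a\langle\mathbf c,\mathbf K\mathbf c\rangle-R^*(\mathbf c)$ over $\mathbf c\in C$.*

We adopt their hypothesis of strong duality: for the kernel matrices that occur, both optima are attained and
$$\min_{\mathbf c}R(\mathbf c,\mathbf K)=\max_{\mathbf c\in C}\big[a\langle\mathbf c,\mathbf K\mathbf c\rangle-R^*(\mathbf c)\big]. \tag{2}$$
They also impose convexity and differentiability on $R^*$ and on the constraints defining $C$. We need neither.

## 3. The Joint Learning Problem

An imputation is a matrix $\boldsymbol\omega\in\mathbb R^{n\times d}$ that agrees with the observed entries; its rows are denoted $\boldsymbol\omega_i$. The admissible imputations form a nonempty compact set $\Omega$. A *distribution* is a Borel probability measure on $\Omega$. Define
$$\mathbf K(\boldsymbol\omega)=\big(k(\boldsymbol\omega_i,\boldsymbol\omega_j)\big)_{i,j=1}^n,\qquad \mathbf K(p)=\int_\Omega\mathbf K(\boldsymbol\omega)\,dp(\boldsymbol\omega).$$
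We write $p_t\to p$ if $\int g\,dp_t\to\int g\,dp$ for every continuous function $g$ on $\Omega$. Thus $\mathbf K(p)$ is continuous in $p$ by definition.

**Optimization Problem 3 (Joint problem).** *Given $\gamma>0$ and a regularizer $Q$, minimize, over all $\mathbf c\in\mathbb R^n$ and all distributions $p$,*
$$\tilde R(\mathbf c,p)=R(\mathbf c,\mathbf K(p))+\gamma Q(p).$$

We assume that $Q$ is continuous and concave. Dick et al. (2008) state only continuity, but their proof uses the representation
$$Q(p)=\int_\Omega q(\boldsymbol\omega)\,dp(\boldsymbol\omega)\quad\text{with } q \text{ continuous}, \tag{3}$$
where they write $Q(\boldsymbol\omega)$ for $q(\boldsymbol\omega)$. Every such regularizer is continuous and affine, so our assumption covers it. Under continuity alone the theorem would be false, as Section 6.2 shows.

## 4. Solving the Joint Problem

### 4.1. An Optimum with at Most $n+1$ Imputations

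By Equation 1, once $\mathbf c$ is fixed the risk depends on $p$ only through the $n$ numbers $\mathbf K(p)\mathbf c$. It therefore suffices to preserve these numbers without increasing $Q$.

**Theorem 1.** *The minimum in Optimization Problem 3 is attained by a pair $(\hat{\mathbf c},\hat p)$ such that $\hat p$ is supported on at most $n+1$ imputations.*

*Proof.* Let $\mathcal P$ be the set of distributions $\sum_{j=1}^{n+1}\beta_j\delta_{\boldsymbol\omega^{(j)}}$, where $\delta_{\boldsymbol\omega}$ is the point mass at $\boldsymbol\omega$ and zero weights are allowed. By Bolzano–Weierstrass, applied to the weights and the imputations, every sequence in $\mathcal P$ has a subsequence converging in $\mathcal P$. We claim that for every $\mathbf c$ and $p$ there is a $p'\in\mathcal P$ with
$$\mathbf K(p')\mathbf c=\mathbf K(p)\mathbf c\qquad\text{and}\qquad Q(p')\le Q(p). \tag{4}$$

*Finite support.* Let $p=\sum_{j=1}^m\beta_j\delta_{\boldsymbol\omega^{(j)}}$ with all $\beta_j>0$. If $m>n+1$, the $n+1$ linear equations
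$$\sum_j\lambda_j=0,\qquad \sum_j\lambda_j\mathbf K(\boldsymbol\omega^{(j)})\mathbf c=\mathbf 0 \tag{5}$$
have a solution $\boldsymbol\lambda\ne\mathbf 0$. It has entries of both signs, so the real numbers $s$ with $\boldsymbol\beta+s\boldsymbol\lambda\ge\mathbf 0$ form a compact interval containing $0$. By (5), all these weight vectors define distributions with the same value of $\mathbf K(\cdot)\mathbf c$. At each end of the interval a weight vanishes, and by concavity $Q$ is at most $Q(p)$ at one of the ends. Move to that end, and repeat until $m\le n+1$.

*Arbitrary support.* Split $\Omega$ into finitely many nonempty Borel sets of diameter at most $1/t$, and move the $p$-mass of each set to one of its points. The resulting distributions $p_t$ converge to $p$, because continuous functions on $\Omega$ are uniformly continuous. Choose $p_t'\in\mathcal P$ satisfying (4) for $p_t$, and let $p'\in\mathcal P$ be the limit of a subsequence. By continuity of $\mathbf K$ and $Q$, it satisfies (4) for $p$. This proves the claim.

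*The optimum.* By (2), $V(p)=\min_{\mathbf c}R(\mathbf c,\mathbf K(p))$ is a pointwise maximum of continuous functions of $p$, hence lower semicontinuous. A minimizing sequence for $V+\gamma Q$ on $\mathcal P$ therefore has a subsequence converging to a minimizer $\hat p$ on $\mathcal P$. Let $\hat{\mathbf c}$ attain $V(\hat p)$. For any $\mathbf c$ and $p$, take $p'$ as in (4). Then
$$\tilde R(\hat{\mathbf c},\hat p)\;\le\;V(p')+\gamma Q(p')\;\le\;\tilde R(\mathbf c,p')\;\le\;\tilde R(\mathbf c,p),$$
where the last inequality follows from (1) and (4). $\square$

### 4.2. Pruning Imputations

The greedy algorithm of Dick et al. (2008) adds one imputation per iteration, so it is not guaranteed to stay within their support bound. The first step of the proof gives a way to enforce the bound. Whenever $n+2$ imputations have positive weight, find a nonzero solution of (5) for the current $\mathbf c$ and compute
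$$s_+=\min_{j:\lambda_j<0}\frac{\beta_j}{|\lambda_j|},\qquad s_-=\min_{j:\lambda_j>0}\frac{\beta_j}{\lambda_j}.$$
Replace $\boldsymbol\beta$ by whichever of $\boldsymbol\beta+s_+\boldsymbol\lambda$ and $\boldsymbol\beta-s_-\boldsymbol\lambda$ gives the smaller value of $Q$. This removes an imputation without increasing the objective.

## 5. Further Learners

The proof uses hypothesis (2) only to know that the infimum defining $V(p)$ is attained and that $V$ is lower semicontinuous. Both facts hold for many losses that have no dual of this form.

**Proposition 2.** *Theorem 1 remains true if (2) is replaced by the assumption that $L:\mathbb R^n\to\mathbb R$ is lower semicontinuous and bounded below.*

*Proof.* Put $V(p)=\inf_{\mathbf c}R(\mathbf c,\mathbf K(p))$, so that $\inf L\le V\le L(\mathbf 0)$. Let $p_t\to p$ and $v=\liminf_t V(p_t)$. It suffices to find $\mathbf c$ with $R(\mathbf c,\mathbf K(p))\le v$. This gives lower semicontinuity and, for a constant sequence, attainment.

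Pass to a subsequence and choose $\mathbf c_t$ with $R(\mathbf c_t,\mathbf K(p_t))\to v$. Factor $\mathbf K(p_t)=\mathbf A_t\mathbf A_t^\top$ with $\mathbf A_t\in\mathbb R^{n\times n}$, and make the usual feature-space substitution $\mathbf u_t=\mathbf A_t^\top\mathbf c_t$. Then
$$R(\mathbf c_t,\mathbf K(p_t))=L(\mathbf A_t\mathbf u_t)+\eta\|\mathbf u_t\|^2.$$
The $\mathbf u_t$ are bounded because $L$ is bounded below. The $\mathbf A_t$ are bounded because $\|\mathbf A_t\|_F^2=\operatorname{tr}\mathbf K(p_t)$. Along a further subsequence they converge to $\mathbf u$ and $\mathbf A$ with
$$\mathbf A\mathbf A^\top=\mathbf K(p),\qquad L(\mathbf A\mathbf u)+\eta\|\mathbf u\|^2\le v.$$
Decompose $\mathbf u$ orthogonally as $\mathbf A^\top\mathbf c+\mathbf w$ with $\mathbf A\mathbf w=\mathbf 0$. Then $\mathbf K(p)\mathbf c=\mathbf A\mathbf u$ and $\langle\mathbf c,\mathbf K(p)\mathbf c\rangle=\|\mathbf A^\top\mathbf c\|^2\le\|\mathbf u\|^2$. Hence $R(\mathbf c,\mathbf K(p))\le v$. $\square$

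The proposition covers the hinge and squared losses, as well as nonconvex losses such as the ramp loss. Neither proof requires $L$ to be a sum over examples. The support vector machine with an unpenalized offset is therefore included, through the nonnegative Lipschitz function $L(\mathbf s)=\min_b\sum_i\max\{0,1-y_i(s_i+b)\}$.

## 6. Limits of the Result

### 6.1. The Bound Is Sharp

**Proposition 3.** *For every $n\ge1$ there is an instance, with squared loss and a regularizer of the form (3), whose only optimal distribution has $n+1$ support points.*

*Proof.* Let $d=1$, with all values missing and all $y_i=1$. Take the linear kernel and
$$\Omega=\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_n\},\qquad q(\boldsymbol\omega)=\|\boldsymbol\omega\|^2,\qquad \eta=1,\qquad\gamma=\Big(\frac{n+1}{n+2}\Big)^2,$$
where the $\mathbf e_i$ are the standard basis vectors of $\mathbb R^n$. If $p$ gives weight $\beta_i$ to $\mathbf e_i$, then $\mathbf K(p)=\operatorname{diag}(\beta_1,\dots,\beta_n)$ and
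$$\min_{\mathbf c}\tilde R(\mathbf c,p)=\sum_{i=1}^n\min_{c_i}\big[(1-\beta_ic_i)^2+\beta_ic_i^2+\gamma\beta_i\big]=\sum_{i=1}^n\Big[\frac1{1+\beta_i}+\gamma\beta_i\Big].$$
Each summand on the right is strictly convex for $\beta_i\ge0$ and stationary at $\beta_i=1/(n+1)$. These weights are feasible and leave mass $1/(n+1)$ for $\mathbf 0$. The only optimal distribution is thus uniform on $\Omega$. $\square$

### 6.2. Continuity of the Regularizer Is Not Enough

**Proposition 4.** *There is an instance with a continuous regularizer, satisfying all our hypotheses except concavity, in which no optimal distribution has finite support.*

*Proof.* Take $n=d=1$, $\Omega=[0,1]$, the squared loss and a Gaussian kernel. Then $\mathbf K(p)=1$ for all $p$, so the optimal distributions are the minimizers of $Q$. Let
$$Q(p)=\sum_{r=1}^\infty2^{-r}\Big(\int\omega^r\,dp(\omega)-\frac1{r+1}\Big)^2.$$
The series converges uniformly, so $Q$ is continuous. Its minimum is $0$, attained exactly when $p$ gives every polynomial the same integral as the uniform distribution does. A distribution supported on $\omega^{(1)},\dots,\omega^{(m)}$ integrates $\prod_j(\omega-\omega^{(j)})^2$ to zero, whereas the uniform distribution does not. $\square$

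## 7. Conclusion

For fixed coefficients, preserving the training scores and the total mass imposes $n+1$ linear conditions on the distribution of imputations. Any imputations beyond that number can be eliminated, and an optimum can then be found over a compact set of weights and imputations. This proves the theorem of Dick et al. (2008), including existence, with the sharp bound $n+1$ in place of $n+2$.
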